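# Power mean Newton's methods with fourth-order convergence at every zero of a polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\alpha$-power mean Newton's method has order at least three at simple zeros. We determine all real $\alpha$ for which it has order at least four at every complex zero of some nonlinear polynomial. They are exactly the numbers $-\frac53+\frac{2j(n+1-j)}{3n(n-1)}$ with integers $n\ge2$ and $1\le j\le n/2$, and the least $n$ representing $\alpha$ is the least degree of such a polynomial. Order five at every zero is impossible. For polynomials of degree $n\ge2$ with simple zeros, order at least four at every zero never occurs for Halley's or Chebyshev's method. It is attainable for Laguerre's method exactly when $n$ is even, and for Ostrowski's square root method exactly when $3n+1$ is a square.

*Keywords:* Variants of Newton's method; Power mean; Fourth-order convergence; Fuchsian equation; Pell's equation

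## 1. Introduction

A Newton step for $f(x)=0$ moves from $x$ to $z=x-f(x)/f'(x)$. Its order at a simple zero rises from two to three if $f'(x)$ is replaced by a suitable mean of $f'(x)$ and $f'(z)$. Weerakoon and Fernando [1] used the arithmetic mean, Özban [2] the harmonic mean, and Zhou [3] the power mean with an arbitrary real exponent $\alpha$. Other means are treated in [4]. For the power mean Newton's (PN) method, Zhou obtained the error equation

$$e_{i+1}=\tfrac12\big((1+\alpha)c_2^2+c_3\big)e_i^3+O(e_i^4),\qquad c_k=\frac{f^{(k)}(\beta)}{k!\,f'(\beta)}, \tag{1}$$

where $e_i=x_i-\beta$ and $\beta$ is a simple zero.

At any one zero with $c_2\neq0$, a single value of $\alpha$ removes the cubic term. *Which exponents remove it at all the zeros of some polynomial at once?* In degree $n$ this imposes $n$ conditions, while only $n-1$ parameters, including $\alpha$, remain after normalization and affine changes of variable. Nevertheless there are many solutions, and we show that their exponents are exactly

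$$\alpha_{n,j}=-\frac53+\frac{2j(n+1-j)}{3n(n-1)},\qquad n\ge2,\quad 1\le j\le \frac n2. \tag{2}$$

As $\alpha$ varies, the constant in (1) becomes proportional to the error constants of the classical cubic methods, so the result applies to those methods too.

The closest result known to us in root-finding is due to Campos, Canela and Vindel [5]. They showed that one member of the Chebyshev–Halley family has order four for $x^n+c$, which corresponds to $j=1$.

Our proof uses Fuchsian equations with only polynomial solutions, a tool familiar from [6,7]. The particular equation is $fy''-f'y'+\gamma f''y=0$. When $1/\gamma$ is a positive integer, its polynomial solutions can be generated by the reproduction procedure of Mukhin and Varchenko [8], and Loutsenko [9] worked out the case $\gamma=1/4$. That procedure depends on integrality. The existence proof given here covers every exponent in (2).

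Section 2 contains the definitions. In Section 3 the question is reduced to a linear differential equation. The main results are proved in Section 4, and examples are given in Section 5.

## 2. Fundamental concepts

Throughout, $\alpha$ is real and, unless stated otherwise, $f$ is a complex polynomial of degree $n\ge2$.

**Definition 1** (*See [3]*). For $a,b>0$ let

$$M_\alpha(a,b)=\left(\frac{a^\alpha+b^\alpha}{2}\right)^{1/\alpha}\quad(\alpha\ne0),\qquad M_0(a,b)=\sqrt{ab},$$

and extend $M_\alpha$ holomorphically to nearby complex arguments. The PN iteration function is

$$T_\alpha(x)=x-\frac{f(x)}{f'(x)M_\alpha(1,t)},\qquad t=\frac{f'(z)}{f'(x)},\qquad z=x-\frac{f(x)}{f'(x)}.$$

Its *order* at a zero $\beta$ of $f$ is the order of vanishing of $T_\alpha(x)-\beta$ at $\beta$.

Near a real zero of a real polynomial this is the method of [3]. At a simple zero, $t\to1$. At a zero of multiplicity $m\ge2$, we have $t\to t_m=(1-1/m)^{m-1}$. Thus $T_\alpha$ is holomorphic near every zero. In the multiple case $M_\alpha(1,t_m)>t_m\ge1/m$, so

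$$T_\alpha'(\beta)=1-\frac1{mM_\alpha(1,t_m)}\neq0,$$

and the order is one.

**Definition 2.** The polynomial $f$ is *$\alpha$-exceptional* if $T_\alpha$ has order at least four at every complex zero of $f$. The exponent $\alpha$ is *exceptional* if such an $f$ exists. An integer $n\ge2$ is *admissible* for $\alpha$ if $\alpha=\alpha_{n,j}$ for some integer $j$ with $1\le j\le n/2$.

By the preceding computation, exceptional polynomials have only simple zeros. We shall write

$$\gamma=\frac{3\alpha+5}{2},\qquad \gamma_{n,j}=\frac{j(n+1-j)}{n(n-1)},$$

so that $\alpha=\alpha_{n,j}$ means $\gamma=\gamma_{n,j}$. Equivalently, $n$ is admissible if and only if the equation

$$r(n+1-r)=\gamma\,n(n-1) \tag{3}$$

has two distinct positive integer roots $r$.

Three standard facts will be used.

- **(F1)** A formal power series solution of a linear differential equation at a regular singular point converges. If $\infty$ is a regular singular point, every entire solution is a polynomial [10, Chapter 4].
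- **(F2)** If $r$ polynomials have a common zero in $\mathbb C^{r+1}$, they have infinitely many (the affine dimension theorem).
- **(F3)** If the positive integer $D$ is not a square, Pell's equation $U^2-DV^2=1$ has a solution in positive integers.

## 3. Description of the exceptional polynomials

We first carry the error equation (1) one term further.

**Lemma 3.** *At a simple zero $\beta$,*

$$T_\alpha(\beta+e)-\beta=K_3e^3+O(e^4),\qquad 12K_3=6c_3-4(1-\gamma)c_2^2.$$

*If $K_3=0$, the coefficient of $e^4$ is*

$$K_4=c_4+\nu c_2^3,\qquad \nu=\tfrac13(2-\gamma)(2\gamma+1).$$

**Proof.** Normalize $f'(\beta)=1$ and put $x=\beta+e$. As in [3],

$$f'(x)=1+2c_2e+3c_3e^2+4c_4e^3+O(e^4),$$

$$f'(z)=1+2c_2^2e^2+4c_2(c_3-c_2^2)e^3+O(e^4).$$

For $A$ near $1$ we have $M_\alpha(A+B,A-B)=A+(\alpha-1)B^2/(2A)+O(B^4)$. Hence $M=f'(x)M_\alpha(1,t)$ satisfies

$$M=1+c_2e+(c_3+K_3)e^2+\Big(2c_4+\tfrac{1+3\alpha}{2}c_2(c_3-c_2^2)\Big)e^3+O(e^4),$$

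with $K_3=\frac12((1+\alpha)c_2^2+c_3)$. This is the stated value of $K_3$. Therefore

$$T_\alpha(x)-\beta=\frac{eM-f(x)}{M}=\frac{K_3e^3+\big(c_4+\frac{1+3\alpha}{2}c_2(c_3-c_2^2)\big)e^4+O(e^5)}{M}.$$

If $K_3=0$, then $c_3-c_2^2=-(2+\alpha)c_2^2$. Finally, $-\frac12(1+3\alpha)(2+\alpha)=\nu$. □

Thus $f$ is $\alpha$-exceptional if and only if its zeros are simple and

$$f'f'''=(1-\gamma)(f'')^2\quad\text{at every zero of } f. \tag{4}$$

This nonlinear condition can be expressed through a linear equation.

**Lemma 4.** *Let $f$ have simple zeros. If $\gamma=0$, then (4) fails. If $\gamma\ne0$, then (4) holds if and only if every solution of*

$$fy''-f'y'+\gamma f''y=0 \tag{5}$$

*is a polynomial.*

**Proof.** Let $\gamma=0$ and suppose that (4) holds. The residue of $f''/f^2$ at a zero $\beta$ is $(6c_3-4c_2^2)/f'(\beta)=0$. So $f''/f^2$ has a rational primitive $R$ whose poles are simple and lie among the zeros of $f$. Since $f''/f^2=O(x^{-n-2})$ at infinity, we may take $R=O(x^{-n-1})$. Then $fR$ is a polynomial tending to zero at infinity. Hence $R=0$ and $f''=0$, a contradiction.

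Let $\gamma\ne0$. The singular points of (5) are the zeros of $f$ and $\infty$, and all are regular. At a zero $\beta$, substitute $y=\sum_{k\ge0}y_k(x-\beta)^k$ and divide by $f'(\beta)$. The coefficient of $(x-\beta)^{k-1}$ is $k(k-2)y_k$ plus a linear combination of $y_0,\dots,y_{k-1}$. For $k=1,2$ we obtain

$$y_1=2\gamma c_2y_0,\qquad 2(\gamma-1)c_2y_1+6\gamma c_3y_0=0.$$

Given the first equation, the second is $12\gamma K_3y_0=0$. The coefficient $y_2$ is free, and all later coefficients are determined. The space of power series solutions therefore has dimension two if $K_3=0$, and dimension one otherwise.

If all solutions are polynomials, it follows that $K_3=0$ at every zero. Conversely, if $K_3=0$ at every zero, then by (F1) all solutions are holomorphic at every zero. They are therefore entire, and by (F1) they are polynomials. □

## 4. Convergence analysis

**Theorem 5.** *The degree of every $\alpha$-exceptional polynomial is admissible for $\alpha$. Conversely, if $n$ is the least integer admissible for $\alpha$, there is an $\alpha$-exceptional polynomial of degree $n$. In particular, the exceptional exponents are exactly the numbers (2).*

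**Proof.** Let $f$ be $\alpha$-exceptional of degree $n$. By Lemma 4, $\gamma\ne0$ and the solutions of (5) form a two-dimensional space of polynomials. This space has a basis with distinct degrees. If a solution has degree $r$, the coefficient of $x^{n+r-2}$ in (5) gives (3). So (3) has two distinct nonnegative integer roots. Their product $\gamma n(n-1)$ is nonzero, and hence $n$ is admissible.

Conversely, let $n$ be the least admissible integer, and let $1\le p<q$ be the roots of (3). Then $p+q=n+1$ and $pq=\gamma n(n-1)$. Consider

$$P=x^p+\sum_{0\le i\le p-2}a_ix^i,\qquad Q=x^q+\sum_{\substack{0\le i\le q-1\\ i\ne p}}b_ix^i.$$

There are $(p-1)+(q-1)=n-1$ free coefficients. Put

$$f=PQ'-P'Q,\qquad E=P'Q''-P''Q'-\gamma f''.$$

The polynomial $f$ has degree $n$ and leading coefficient $q-p$. The polynomial $E$ has degree at most $n-2$, and its coefficient of $x^{n-2}$ is

$$(q-p)\big(pq-\gamma n(n-1)\big)=0.$$

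Thus $E=0$ is a system of $n-2$ polynomial equations in $n-1$ unknowns. The pair $(P,Q)=(x^p,x^q)$ solves it, because for this pair $E$ is a constant multiple of $x^{n-2}$. By (F2) there is another solution. Fix one, with $(P,Q)\neq(x^p,x^q)$.

For $y$ in the span $\mathcal V$ of $P$ and $Q$, the Wronskian of $P,Q,y$ vanishes, that is,

$$fy''-f'y'+(P'Q''-P''Q')y=0.$$

Since $E=0$, the space $\mathcal V$ is the solution space of (5). By Lemma 4, it remains to prove that $f$ has simple zeros.

Suppose that $\beta$ is a zero of multiplicity $m\ge2$. If a nonzero $y\in\mathcal V$ vanishes to order $r\ge0$ at $\beta$, the coefficient of $(x-\beta)^{m+r-2}$ in (5) gives

$$r(m+1-r)=\gamma\,m(m-1).$$

Two distinct orders of vanishing occur in $\mathcal V$, and neither is zero because $\gamma m(m-1)\neq0$. Hence $m$ is admissible. By minimality, $m=n$, so the two orders are $p$ and $q$.

The polynomial $P$ has degree $p$ and vanishes at $\beta$ to order at least $p$. Thus $P=(x-\beta)^p$. Its coefficient of $x^{p-1}$ is zero, so $\beta=0$. An element of $\mathcal V$ vanishing to order $q$ is then a multiple of $x^q$. Consequently $Q-x^q$ belongs to $\mathcal V$ and has degree less than $q$, so it is a constant multiple of $x^p$. Since $Q$ has no term in $x^p$, we get $Q=x^q$. This contradicts the choice of $(P,Q)$. □

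We next describe the set (2) arithmetically.

**Theorem 6.** (a) *Every number (2) satisfies*

$$-\frac53<\alpha_{n,j}\le-\frac32+\frac1{2(n-1)},$$

*with equality on the right exactly when $j=n/2$. The only exceptional exponent outside $(-\frac53,-\frac43]$ is $-1$, and it occurs only in degree two.*

(b) *Every rational $\alpha\in(-\frac53,-\frac32)$ for which $-6\alpha-9$ is not the square of a rational number is exceptional.*

**Proof.** (a) The bounds follow from $0<j(n+1-j)\le\frac n2(\frac n2+1)$. They give $\alpha_{n,j}\le-\frac43$ for $n\ge4$. Also $\alpha_{3,1}=-\frac43$ and $\alpha_{2,1}=-1$.

(b) Put $s=n+1$ and $\delta=n+1-2j$. By Theorem 5, we need integers $0<\delta<s$ of equal parity such that

$$s^2-\delta^2=4\gamma(s-1)(s-2). \tag{6}$$

Let $d=1-4\gamma=-6\alpha-9$ and $h=6\gamma/d$. Both are positive rationals, and (6) is equivalent to

$$d(s+h)^2-\delta^2=dh^2+8\gamma. \tag{7}$$

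This hyperbola contains the point $(s,\delta)=(2,2)$.

Choose a positive integer $N$ such that $Nd$, $Nh$ and $Ndh$ are integers. The integer $D=N^2d$ is not a square. Take $U,V$ from (F3), and set $u=1+2DV^2$ and $v=2NUV$. Then $u^2-dv^2=1$, so the map

$$(X,\delta)\mapsto(uX+v\delta,\ dvX+u\delta)$$

preserves $dX^2-\delta^2$. Applied to $(2+h,2)$, it gives the following solution of (7):

$$s=2+(u-1)(2+h)+2v,\qquad \delta=dv(2+h)+2u.$$

By the choice of $N$, both are positive even integers. Since $s>2$, equation (6) gives $\delta<s$. □

An exponent can have several admissible degrees. The next result realizes many of those that are not minimal.

**Proposition 7.** *Let $1\le j\le n/2$. An $\alpha_{n,j}$-exceptional polynomial of degree exactly $n$ exists in each of the following cases:*

(a) *$j\in\{1,2,n/2\}$;*

(b) *$n$ or $n-1$ is prime;*

(c) *$1/\gamma_{n,j}$ is an integer.*

**Proof.** (a) Direct substitution in (4) shows that $x^n-1$ works for $\gamma_{n,1}=1/(n-1)$, and that $x^n-x$ works for $\gamma_{n,2}=2/n$ when $n\ge4$.

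For $n=2k$ and $j=k$, take

$$f=w^2-3k^2,\qquad w=x^k-(2k-1).$$

Its zeros satisfy $x^k=2k-1\pm k\sqrt3$, so they are nonzero and simple. With $C=2kx^k$,

$$xf'=Cw,\qquad x^2f''=C(2k-1)(w+k),\qquad x^3f'''=C(k-1)(2k-1)(2w+3k).$$

When $w^2=3k^2$, we have $w(2w+3k)=\frac32(w+k)^2$. This gives (4), because $1-\gamma_{2k,k}=\frac{3(k-1)}{2(2k-1)}$.

(b) By (a), assume $3\le j<n/2$. Both $j$ and $n+1-j$ are less than $n-1$. So the prime $\ell\in\{n-1,n\}$ divides the reduced denominator of $\gamma_{n,j}$. An admissible $m<n$ would satisfy $\ell\mid m(m-1)$, forcing $m=\ell=n-1$. However, $\gamma_{n-1,i}$ increases with $i$ for $i\le n/2$, and

$$\gamma_{n-1,j-1}<\gamma_{n,j}<\gamma_{n-1,j}.$$

These two inequalities reduce to $2j<n$ and $2j<n+2$. Thus $n$ is the least admissible integer, and Theorem 5 applies.

(c) This part is an instance of the reproduction procedure of [6,8,9], which we include for completeness. Write $\gamma=1/k$. Call a pair $(y,f)$ of nonzero polynomials, of any degrees, *good* if they are coprime, have no multiple zeros, and satisfy (5). The pair $(1,1)$ is good.

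For a good pair, (5) gives $fy''=f'y'$ at the zeros of $y$, and $f''y=kf'y'$ at the zeros of $f$. So $f/y^2$ and $y^k/f^2$ have zero residues. Consequently

$$\tilde y=y\int\frac f{y^2}\,dx,\qquad \tilde f=f\int\frac{y^k}{f^2}\,dx$$

are polynomials. By reduction of order, $(\tilde y,f)$ and $(y,\tilde f)$ satisfy (5). Each of these pairs is coprime for all but finitely many constants of integration. It is then good, since $y\tilde y'-y'\tilde y=f$ and $f\tilde f'-f'\tilde f=y^k$.

If $(y,f)$ has degrees $(p,n)$, put $p^*=n+1-p$ and $n^*=kp+1-n$. Then $\deg\tilde y=p^*$ whenever $p^*>p$, and $\deg\tilde f=n^*$ whenever $n^*>n$.

The involutions $p\mapsto p^*$ and $n\mapsto n^*$ preserve the equation

$$n(n-1)+kp(p-1)=knp, \tag{8}$$

which is (3) with $r=p$. Let $(p,n)\ne(0,0)$ be a nonnegative integer solution. If both $p^*\ge p$ and $n^*\ge n$, the left side of (8) is at most $knp-(kp+n)/2$, which is impossible. So one of the involutions decreases its coordinate. The new coordinate is nonnegative, because $kpp^*=n(n-1)$ and $nn^*=kp(p-1)$.

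Induction on $p+n$ now gives a good pair for every nonnegative integer solution of (8). For such a pair, $y$ and $\tilde y$ are independent polynomial solutions of (5), and Lemma 4 applies. □

The order cannot be raised a second time.

**Theorem 8.** *For no real $\alpha$ and no polynomial of degree $n\ge2$ does the PN method have order at least five at every complex zero.*

**Proof.** Suppose that it does, with $f$ monic. Then $\gamma=\gamma_{n,j}$ for some $j$, and by Lemma 3, at every zero,

$$c_3=\tfrac23(1-\gamma)c_2^2,\qquad c_4=-\nu c_2^3.$$

If $n\le3$, then $\nu=1$ and $c_4=0$. So $f''$ vanishes at all $n$ zeros, which is impossible.

Let $n\ge4$. By (4),

$$g=\frac{f'f'''-(1-\gamma)(f'')^2}{f}$$

is a polynomial of degree at most $n-4$. Its coefficient of $x^{n-4}$ is $n(n-1)(j-1)(n-j)$. Differentiating $fg$ at a zero of $f$ gives

$$\frac g{f'}=24c_4+12(2\gamma-1)c_2c_3=24c_4+8(2\gamma-1)(1-\gamma)c_2^3.$$

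Since $3\nu-(2\gamma-1)(1-\gamma)=3$, it follows that $\nu g=f^{(4)}$ at every zero, and hence identically. Comparison of the coefficients of $x^{n-4}$ yields

$$\nu(j-1)(n-j)=(n-2)(n-3).$$

By Theorem 6(a), $0<\gamma\le\frac12$, so $0<\nu\le1$. Also $(j-1)(n-j)\le n(n-2)/4$. This forces $n=4$, $j=2$, $\gamma=\frac12$ and $\nu=1$.

In this case $1/f'=c_4=-c_2^3$ and $c_3=c_2^2/3$ at every zero. Hence $f''=-2/c_2^2$ and $f'''=-2/c_2$ there. The quadratic $2f''+(f''')^2$, whose leading coefficient is $600$, would then have four distinct zeros. □

Finally, consider the one-point methods (see [11])

$$x\mapsto x-H(L)\frac{f(x)}{f'(x)},\qquad L=\frac{ff''}{(f')^2},\qquad H(L)=1+\frac L2+\kappa L^2+O(L^3),$$

with $\kappa$ real. At a simple zero,

$$f/f'=e-c_2e^2+2(c_2^2-c_3)e^3+O(e^4),\qquad L=2c_2e-6(c_2^2-c_3)e^2+O(e^3).$$

The cubic error constant is therefore $(2-4\kappa)c_2^2-c_3$. This equals $-2K_3$ for $\alpha=4\kappa-3$. Table 1 lists the classical cases.

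**Table 1.** Exponents corresponding to classical cubic methods

| Method | $H(L)$ | $\alpha$ |
|---|---|---|
| Chebyshev | $1+L/2$ | $-3$ |
| Halley | $(1-L/2)^{-1}$ | $-2$ |
| Chebyshev–Halley, real parameter $\theta$ | $1+L/(2-2\theta L)$ | $2\theta-3$ |
| Ostrowski's square root | $(1-L)^{-1/2}$ | $-\frac32$ |
| Laguerre, degree $n$ | $n/\big(1+\sqrt{(n-1)^2-n(n-1)L}\big)$ | $-\frac32+\frac1{2(n-1)}$ |

**Corollary 9.** *Let $n\ge2$. A polynomial of degree $n$ with simple zeros, at all of which the method has order at least four,*

(a) *does not exist for the methods of Halley and Chebyshev, or for the arithmetic and geometric mean Newton's methods;*

(b) *exists for Laguerre's method if and only if $n$ is even;*

(c) *exists for Ostrowski's square root method if and only if $3n+1$ is a square.*

**Proof.** Part (a) follows from Theorem 6(a). Laguerre's exponent is the upper bound in that theorem, so (b) follows from Theorem 5 and Proposition 7(a).

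For (c), we have $\gamma=\frac14$, and (6) becomes $\delta^2=3n+1$. A positive integer solution automatically satisfies $\delta<n+1$ and $\delta\equiv n+1\pmod 2$. Theorem 5 and Proposition 7(c) complete the proof. The polynomials obtained in this case are those of Loutsenko [9]. □

## 5. Examples

Table 2 lists some exceptional polynomials. Each entry is exact and can be checked by dividing $f'f'''-(1-\gamma)(f'')^2$ by $f$.

**Table 2.** Polynomials with order at least four at every zero

| $n$ | $j$ | $\alpha$ | $f(x)$ |
|---|---|---|---|
| 3 | 1 | $-4/3$ | $x^3-1$ |
| 4 | 2 | $-4/3$ | $x^4-6x^2-3$ |
| 5 | 1 | $-3/2$ | $x^5-1$ |
| 5 | 2 | $-7/5$ | $x^5-x$ |
| 6 | 3 | $-7/5$ | $x^6-10x^3-2$ |
| 7 | 3 | $-10/7$ | $x^7+35x^4-200x$ |
| 8 | 3 | $-61/42$ | $x^8+140x^6+7854x^4+57596x^2+429913$ |
| 8 | 4 | $-10/7$ | $x^8-14x^4+1$ |
| 11 | 5 | $-16/11$ | $x^{11}+11x^6-x$ |

The test functions $(x-1)^n-1$ of [3], with $n=3,6,8$, are exceptional for $\alpha=-4/3,\,-23/15,\,-11/7$, respectively. All three values fall between the exponents $-2$ and $-1$ tested there.

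The least degree can be large. For $\alpha=-59/39$ we have $\gamma=3/13$, so an admissible $n$ satisfies $13\mid n(n-1)$. For $n=13,14,26,27,39,40,52$, equation (6) gives $\delta^2=52,57,129,136,232,241,361$. Only the last is a square, so the least degree is $52$.

The hypothesis on squares in Theorem 6(b) cannot be dropped. For $\alpha=-37/24$ we have $-6\alpha-9=1/4$, and (6) becomes $(2s+9)^2-16\delta^2=105$. Its positive integer solutions are $(s,\delta)=(22,13),(5,4),(2,2),(1,1)$. None has $\delta<s$ with equal parity, so this exponent is not exceptional.

An exceptional polynomial of degree at least three always has a nonreal zero. Indeed, the residues of $f'''/f$ sum to zero, so $\sum_\beta c_3=0$. Since $K_3=0$ at each zero and $\alpha\ne-1$, we get $\sum_\beta c_2^2=0$. If all zeros were real, every $c_2$ would be real and hence zero, forcing $f''=0$.

## 6. Conclusion

The exponents for which a power mean Newton's method has order at least four at every complex zero of some nonlinear polynomial are exactly the numbers (2). For each of them the least possible degree has been determined, and order five at every zero has been excluded. In a fixed degree $n$ at most $\lfloor n/2\rfloor$ exponents occur, and all of them occur when $n$ or $n-1$ is prime. We have not decided whether all of them occur for every $n$.
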